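\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Linear Programming Bounds for Entanglement-Assisted Quantum Codes by
Hypercontractivity, and a Gap Between Nonadditive and Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Ashikhmin proved a linear programming bound for general
entanglement-assisted qubit codes. We strengthen their theorem by adding a
hypercontractive constraint on the split weight enumerator. For degenerate and
nonadditive codes of rate $R$, entanglement rate $\rho$ and relative distance
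$0<\delta<3/4$, we obtain $2R\le L_1(\delta)-\kappa(\delta)(1-R-\rho)$. Here
$L_1$ is the first linear programming exponent of quaternary codes, in bits,
and $\kappa>0$ is explicit. A saving of the same form holds for the optimal
Delsarte exponent. For every $0.32\le\delta<3/4$ this improves the earlier
bounds on an interval of entanglement rates.

We also show that nonadditive codes are asymptotically stronger than stabilizer
codes. For $0<\rho\le1$, codes of positive rate exist whenever
$\delta<2/3+\rho/12$, while stabilizer codes encode a bounded number of qubits
once $\delta>1/2+\rho/4$.
\end{abstract}

\section{Introduction}

Delsarte's linear programming method \cite{Del73} turns a polynomial with
suitable signs into an upper bound on the size of a code. Its best known
consequence is the first linear programming (LP-1) bound \cite{MRRW77,Lev95},
which Ashikhmin and Litsyn carried over to quantum codes \cite{AL99}. The
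classical bounds were recently improved (see \cite{AG26}), and Zhang and Chen
have obtained corresponding improvements for unassisted quantum codes
\cite{ZC26}.

An entanglement-assisted (EA) code uses maximally entangled pairs whose halves
at the receiver are noiseless \cite{BDH06}. Such a code need not be a stabilizer
code \cite{SHB11,DN26}. Lai and Ashikhmin \cite{LA18} introduced split weight
enumerators for general EA codes and proved a Delsarte-type theorem for them.
For codes of rate $R$, entanglement rate $\rho$ and relative distance
$\delta\le0.3152$, it gives
\begin{equation}\label{eq:old}
R\le\rho-1+L_1(\delta),
\end{equation}
where $L_1$ is the quaternary LP-1 exponent in bits.

Entanglement allows relative distances up to $3/4$, and much less is known in
the rest of this range. Degeneracy matters there, as Grassl's teleportation
codes show \cite{Gra21}. Grassl, Huber and Winter \cite{GHW22} proved entropic
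Singleton bounds for all distances, but their form does not depend on the
alphabet size. For stabilizer codes one also has Plotkin bounds
\cite{LBW14,GL13} and the refined Singleton bounds of Baek, Won and Kim
\cite{BWK26}, who leave open whether nonadditive codes can do better.

Our main result, Theorem~\ref{thm:main}, contains the theorem of Lai and
Ashikhmin for unrestricted codes as a special case. It uses the fact that the
sender's qubits occupy a subspace of known dimension. Quantum
hypercontractivity \cite{MO10} then limits the low-weight part of the
enumerator, which is the part responsible for degeneracy. (Classical
hypercontractivity was applied to distance distributions in
\cite{KL95,ACKL05}.) For all $0<\delta<3/4$ we deduce
\[
2R\le L_1(\delta)-\kappa(\delta)(1-R-\rho)
\]
with an explicit $\kappa(\delta)>0$. We prove a saving of the same form for
every quaternary Delsarte polynomial, so the gain persists under any
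improvement of those polynomials. The bounds are stronger than the earlier ones
on an interval of $\rho$ for each $0.32\le\delta<3/4$. We claim no asymptotic
gain in the range of \eqref{eq:old}.

Stabilizer codes obey stronger bounds at large distance, and it is natural to
try to extend these to all codes. We show that this is impossible. For
$0<\rho\le1$ and
\[
\frac12+\frac\rho4<\delta<\frac23+\frac\rho{12},
\]
there are nonadditive codes of positive rate, although stabilizer codes encode
only a bounded number of qubits.

Sec.~\ref{sec:pre} collects notation and the published results that we use.
The upper bounds are proved and compared in Sec.~\ref{sec:upper}. The
nonadditive codes are obtained in Sec.~\ref{sec:gap}, and Sec.~\ref{sec:disc}
describes what remains open.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base two. For matrices, $\|\cdot\|$ is the operator norm, and
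$\|\cdot\|_2$ is the norm of the inner product
$\langle X,Y\rangle=\Tr X^\dagger Y$. A Pauli operator is a tensor product of
$I,X,Y,Z$, and its weight is the number of nonidentity factors.

\subsection{Entanglement-Assisted Quantum Codes}

Alice holds $n$ qubits $A$ and Bob holds $c$ qubits $B$. Following
\cite{LA18}, an $((n,M,d;c))$ EA code is an $M$-dimensional subspace of their
joint state space, with projector $P$, such that
\begin{enumerate}
\item $\Tr_A\ket\psi\bra\psi=I/2^c$ for every unit vector $\ket\psi$ of the code;
\item $P(E\otimes I)P$ is a multiple of $P$ for every Pauli operator $E$ on $A$
with $\wt(E)<d$.
\end{enumerate}
Thus $d$ may be any lower bound on the minimum distance. An EA stabilizer code
with $M=2^k$ is denoted by $[[n,k,d;c]]$. Let $R(\delta,\rho)$ be the limit
superior of $\frac1n\log M$, where $M$ is the largest size of an EA code of
length $n$ with $d\ge\delta n$ and $c\le\rho n$.

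The split weight enumerators are
\[
B_{i,j}=\frac1{M^2}\sum(\Tr EP)^2,\qquad
B^\perp_{i,j}=\frac1M\sum\Tr(EPEP),
\]
with sums over the Pauli operators $E$ of weight $i$ on $A$ and weight $j$ on
$B$. By \cite[Theorem 2]{LA18} they are nonnegative, $B_{0,0}=1$,
$B_{l,0}=B^\perp_{l,0}$ for $l<d$, and
\begin{equation}\label{eq:mw}
2^{n+c}MB_{i,j}=\sum_{u=0}^n\sum_{v=0}^cB^\perp_{u,v}K_i(u;n)K_j(v;c).
\end{equation}
Here the Krawtchouk polynomials are given by
$\sum_iK_i(x;n)z^i=(1-z)^x(1+3z)^{n-x}$. We abbreviate $K_i(x;n)$ to $K_i(x)$.

\subsection{Delsarte Polynomials}

Every function on $\{0,\dots,n\}$ has an expansion $F=\sum_{i=0}^nF_iK_i$. Call
$F$ \emph{admissible} for $d$ if $F_0>0$, all $F_i\ge0$, and $F(l)\le0$ for
$d\le l\le n$. The optimal Delsarte exponent is
\[
L(\delta)=\limsup_{n\to\infty}\frac1n\log\min_F\frac{F(0)}{F_0},
\]
where $F$ is admissible for $\lceil\delta n\rceil$. For $0<\delta<3/4$ put
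\begin{gather*}
\eta(x)=-x\log x-(1-x)\log(1-x)+x\log3,\\
\gamma=\frac34-\frac\delta2-\frac12\sqrt{3\delta(1-\delta)},\qquad
L_1(\delta)=\eta(\gamma).
\end{gather*}

We recall the LP-1 polynomial \cite{MRRW77,Lev95}. Let $r_u$ be the smallest
root of $K_u$, and let $u$ be least with $r_u<d=\lceil\delta n\rceil$. Let
$a\in(r_{u+1},r_u)$ be a root of $G=K_u+K_{u+1}$. Then $u/n\to\gamma$ and
$a/n\to\delta$. Moreover,
\begin{equation}\label{eq:mrrw}
F(x)=\frac{G(x)^2}{a-x}
\end{equation}
is admissible for $d$, and $\frac1n\log(F(0)/F_0)\to L_1(\delta)$. In
particular $L\le L_1$.

\subsection{Two Matrix Inequalities}

Let $X=\sum_Ex_EE$ be the Pauli expansion of a Hermitian operator on $n$
qubits. The hypercontractive inequality of Montanaro and Osborne \cite{MO10},
with exponents $1+t$ and $2$, states that
\begin{equation}\label{eq:hc}
\sum_Et^{\wt(E)}x_E^2\le\bigl(2^{-n}\Tr|X|^{1+t}\bigr)^{2/(1+t)},
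\qquad0\le t\le1.
\end{equation}

Next let $Z$ be a linear combination of fixed $d_1\times d_2$ complex matrices
with independent standard real Gaussian coefficients. By
\cite[Theorem 4.1.1]{Tro15},
\begin{equation}\label{eq:gauss}
\E\|Z\|\le\sqrt{2v\ln(d_1+d_2)},\qquad
v=\max\{\|\E ZZ^\dagger\|,\|\E Z^\dagger Z\|\}.
\end{equation}

\section{Upper Bounds for EA Quantum Codes}\label{sec:upper}

The codes in this section may be degenerate and nonadditive. We begin with the
constraint on their enumerators.

\begin{lemma}\label{lem:hc}
For an $((n,M,d;c))$ EA code and $0\le t\le1$,
\[
\sum_{l=0}^nB_{l,0}t^l\le\Bigl(\frac{2^{n-c}}M\Bigr)^{2t/(1+t)}.
\]
\end{lemma}

\begin{proof}
Write an orthonormal basis of the code as
$\ket{\psi_i}=2^{-c/2}\sum_b\ket{v_{i,b}}_A\ket b_B$. Polarizing condition 1)
gives $\Tr_A\ket{\psi_i}\bra{\psi_j}=\delta_{i,j}I/2^c$, so the $M2^c$ vectors
$\ket{v_{i,b}}$ are orthonormal. Hence $\Pi=2^c\Tr_BP$ is a projector of rank
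$M2^c$.

Put $\alpha=M2^{c-n}$ and expand $\Pi=\sum_Ex_EE$. Then
$\Tr((E\otimes I)P)/M=x_E/\alpha$, and therefore
$B_{l,0}=\alpha^{-2}\sum_{\wt(E)=l}x_E^2$. By \eqref{eq:hc}, the sum in the
lemma is at most $\alpha^{2/(1+t)-2}=\alpha^{-2t/(1+t)}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f(x,y)=\sum_{i=0}^n\sum_{j=0}^cf_{i,j}K_i(x;n)K_j(y;c)$, where all
$f_{i,j}\ge0$ and $f_{0,0}>0$. Suppose that $f(x,y)\le0$ at the points of
$\{0,\dots,n\}\times\{0,\dots,c\}$ with $x\ge d$ or $y\ge1$. Suppose also that
\begin{equation}\label{eq:cond}
f(l,0)\le\theta f_{l,0}+\mu t^l,\qquad l=0,\dots,d-1,
\end{equation}
for some $\theta,\mu\ge0$ and $0\le t\le1$. Then every $((n,M,d;c))$ EA code
satisfies
\[
2^{n+c}M\le\theta+\frac\mu{f_{0,0}}\Bigl(\frac{2^{n-c}}M\Bigr)^{2t/(1+t)}.
\]
\end{theorem}

\begin{proof}
Let $\Sigma=\sum_{l<d}f_{l,0}B_{l,0}$, so that $\Sigma\ge f_{0,0}$. Then
\[
2^{n+c}M\Sigma\le2^{n+c}M\sum_{i,j}f_{i,j}B_{i,j}
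\stackrel{(a)}=\sum_{u,v}B^\perp_{u,v}f(u,v)
\stackrel{(b)}\le\sum_{l<d}B_{l,0}f(l,0)
\stackrel{(c)}\le\theta\Sigma+\mu\sum_{l=0}^nB_{l,0}t^l.
\]
Step $(a)$ is \eqref{eq:mw}. Step $(b)$ uses the sign of $f$ and
$B^\perp_{l,0}=B_{l,0}$ for $l<d$. Step $(c)$ is \eqref{eq:cond}. Divide by
$\Sigma$ and apply Lemma~\ref{lem:hc}.
\end{proof}

\textbf{Remark:} With $\mu=0$ and $\theta=\max_{l<d}f(l,0)/f_{l,0}$ we recover
the bound of \cite[Theorem 5]{LA18} for unrestricted codes. That theorem needs
$f_{l,0}>0$ for all $l<d$, which fails for the LP-1 polynomial at large
distance. Theorem~\ref{thm:main} has no such requirement.

\begin{corollary}\label{cor:uni}
Let $F$ be admissible for $d$, and let $F(l)\le\mu t^l$ for $l=0,\dots,d-1$,
where $0\le t\le1$. Then every $((n,M,d;c))$ EA code satisfies
\[
M^2\le\frac\mu{F_0}\Bigl(\frac{M2^c}{2^n}\Bigr)^{(1-t)/(1+t)}.
\]
\end{corollary}

\begin{proof}
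Take $f(x,y)=F(x)\sum_{j=0}^cK_j(y;c)$. Then $f_{i,j}=F_i$, $f(x,0)=4^cF(x)$,
and $f(x,y)=0$ for $y=1,\dots,c$. Apply Theorem~\ref{thm:main} with $\theta=0$
and with $4^c\mu$ in place of $\mu$, and multiply by $M/2^{n+c}$.
\end{proof}

The choice $t=1$, $\mu=F(0)$ is always allowed. It gives $M^2\le F(0)/F_0$,
which is Delsarte's bound for a quaternary code of size $M^2$. Any exponential
decay of $F$ improves on this.

\subsection{The First Linear Programming Bound at Every Distance}

\begin{theorem}\label{thm:lp1}
Let $0<\delta<3/4$, $\rho\ge0$ and $R=R(\delta,\rho)$. Then
\begin{equation}\label{eq:lp1}
2R\le L_1(\delta)-\kappa(\delta)(1-R-\rho),\qquad
\kappa(\delta)=\frac{1-(1-4\gamma/3)^2}{1+(1-4\gamma/3)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Take $F$ from \eqref{eq:mrrw}, with $n$ so large that $a>1$. The roots of $K_u$
and $K_{u+1}$ interlace, so $G$ changes sign between any two consecutive roots
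of $K_{u+1}$. Also $G>0$ on $(-\infty,r_{u+1}]$. Hence $G$ has $u+1$ real roots
$a<a_1<\dots<a_u$, and
\[
\frac{F(x)}{F(0)}=\Bigl(1-\frac xa\Bigr)\prod_{i=1}^u\Bigl(1-\frac x{a_i}\Bigr)^2.
\]
Put $t=F(1)/F(0)\in(0,1)$. For $b>1$ and an integer $0\le l\le b$, Bernoulli's
inequality gives $0\le1-l/b\le(1-1/b)^l$. Thus $F(l)\le F(0)t^l$ for integers
$0\le l\le a$. The same holds for $l>a$, where $F(l)\le0$.

Since $K_j(1)/K_j(0)=1-4j/(3n)$,
\[
t=\frac a{a-1}\Bigl(\frac{G(1)}{G(0)}\Bigr)^2\longrightarrow(1-4\gamma/3)^2.
\]
Corollary~\ref{cor:uni} with $\mu=F(0)$ now yields
$2\log M\le nL_1(\delta)-\kappa(\delta)(n-\log M-c)+o(n)$. Use $c\le\rho n$ and
divide by $n$.
\end{proof}

\subsection{Bounds from Arbitrary Delsarte Polynomials}

The decay used above is shared by all admissible polynomials.

\begin{theorem}\label{thm:all}
Let $0<\delta<3/4$, $\rho\ge0$ and $R=R(\delta,\rho)$. Put $g=2-\eta(\delta)>0$,
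and choose $0<\alpha<3/4$ with $\eta(\alpha)+2\alpha\le g/2$. Then
\[
2R\le L(\delta)-\frac\alpha{3-\alpha}(1-R-\rho).
\]
\end{theorem}

\begin{proof}
Let $F$ be admissible for $d=\lceil\delta n\rceil$. We estimate the low and
high terms of its expansion separately. On the additive group
$\mathbb F_4^n$, with its characters $\chi_e$, we have
$F(\wt(x))=\sum_eF_{\wt(e)}\chi_e(x)$.

Fix $e$ of weight $w$. The Gilbert--Varshamov bound supplies a quaternary code
of distance $d$ with at least $2^{gn}$ words. Some subcode $C$ with
$|C|\ge4^{-w}2^{gn}$ is constant on the support of $e$, and so
\[
F_w|C|^2\le\sum_{e'}F_{\wt(e')}\Bigl|\sum_{x\in C}\chi_{e'}(x)\Bigr|^2
=\sum_{x,y\in C}F(\wt(x-y))\le|C|F(0).
\]
Thus $F_w\le4^w2^{-gn}F(0)$. Since $|K_w(l)|\le K_w(0)=3^w\binom nw$,
\[
\sum_{w\le\alpha n}F_w|K_w(l)|\le2^{(\eta(\alpha)+2\alpha-g)n}F(0)
\le4^{-\alpha n}F(0).
\]

Now let $w>\alpha n$. Let $Y$ count the marked items among $l$ draws without
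replacement from $n$ items of which $w$ are marked. Then
$K_w(l)/K_w(0)=\E(-1/3)^Y$. Drawing with replacement can only increase the
expectation of a convex function of $Y$ \cite[Theorem 4]{Hoe63}. Hence
\[
\frac{|K_w(l)|}{K_w(0)}\le\E\,3^{-Y}\le\Bigl(1-\frac{2w}{3n}\Bigr)^l\le t^l,
\qquad t=1-\frac{2\alpha}3.
\]

Finally $\sum_wF_wK_w(0)=F(0)$ and $4^{-\alpha}\le t$. The two estimates
therefore give $F(l)\le2F(0)t^l$ for $0\le l\le n$. Apply
Corollary~\ref{cor:uni} to an optimal $F$, noting that
$(1-t)/(1+t)=\alpha/(3-\alpha)$.
\end{proof}

\subsection{Comparison with Earlier Bounds}

The polynomials used in \cite{LA18} have the product form in the proof of
Corollary~\ref{cor:uni}. For unrestricted codes they bound $M/2^c$ by a function
of $n$ and $d$ alone. This function is at least one, because $M=1$, $c=0$ is
allowed for every $d$. So no choice of $F$ in that method goes below
$R\le\rho$. The other benchmark is the classical bound $R\le L(\delta)/2$. For
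$\delta\ge0.32$ these two together imply the asymptotic Singleton bounds of
\cite{GHW22} for the codes considered here.

Theorems~\ref{thm:lp1} and~\ref{thm:all} both have the form
$2R\le U-\kappa(1-R-\rho)$ with $0<\kappa<1$, where $U$ is $L_1(\delta)$ or
$L(\delta)$. Equivalently,
\[
R\le\frac U2-\frac\kappa{2-\kappa}\Bigl(1-\rho-\frac U2\Bigr).
\]
This is strictly less than $\min\{\rho,U/2\}$ whenever $U/2\le\rho<1-U/2$. That
interval is nonempty for all $0.32\le\delta<3/4$, since then
$U\le L_1(0.32)<0.99$. Table~\ref{tb} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\delta$&$\rho$&$\kappa(\delta)$&$\min\{\rho,L_1(\delta)/2\}$&Theorem~\ref{thm:lp1}\\
\hline
0.4&0.40&0.1815&0.3725&0.3498\\
0.5&0.25&0.0933&0.2304&0.2050\\
0.6&0.15&0.0349&0.1067&0.0935\\
0.7&0.05&0.0042&0.0178&0.0158\\
\hline
\end{tabular}
\caption{Upper bounds on $R(\delta,\rho)$, rounded to four places.}\label{tb}
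\end{table}

\section{A Gap Between Nonadditive and Stabilizer Codes}\label{sec:gap}

\subsection{The Limit for Stabilizer Codes}

For comparison we record what the complementary-code argument of Ashikhmin and
Litsyn \cite{AL99} gives in the presence of entanglement. A bound of this kind
for $\mathbb F_4$-linear EA codes is due to Guo and Li \cite{GL13}.

\begin{lemma}\label{lem:stab}
For an $[[n,k,d;c]]$ EA stabilizer code and $1\le i\le k$,
\[
(1-4^{-i})d\le\frac{n-k}2+\frac{c+3i}4.
\]
In particular, if $\delta>1/2+\rho/4$, then $k$ is bounded over all such codes
with $d\ge\delta n$ and $c\le\rho n$.
\end{lemma}

\begin{proof}
Represent Pauli operators on $A$ by vectors in $(\mathbb Z_2^2)^n$. The
isotropic subgroup $\mathcal S_I$ has dimension $n-k-c$. It lies in the
normalizer $\mathcal S^\perp$, of dimension $n+k-c$, and every vector of
$\mathcal S^\perp\setminus\mathcal S_I$ has weight at least $d$
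\cite{BDH06,LA18}.

Choose $n-k-c$ binary coordinates onto which $\mathcal S_I$ projects
bijectively. The vectors of $\mathcal S^\perp$ vanishing there form a group of
size $4^k$ that meets $\mathcal S_I$ trivially. Suppose $a$ qubits have both
coordinates chosen. Then $n-k-c-2a$ have one chosen and $k+c+a$ have none.
Require the vectors also to vanish on $k-i$ qubits of the last kind. At least
$4^i$ vectors remain, so their average weight is at least $(1-4^{-i})d$.
Counting by qubits, it is at most
\[
\tfrac12(n-k-c-2a)+\tfrac34(c+a+i)\le\tfrac12(n-k)+\tfrac14(c+3i).
\]
For the last claim, fix $i$ with $(1-4^{-i})\delta>1/2+\rho/4$. The inequality
then forces $k<i$ for large $n$.
\end{proof}

\subsection{An Exact Packing Theorem}

We first treat classical messages, in the zero-error setting of Duan, Severini
and Winter \cite{DSW13}. Related packing questions without entanglement are
studied in \cite{Wea18}. Orthogonality of the encoded states is a linear
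condition on each new encoder. The difficulty is to keep Bob's marginal exactly
maximally mixed at the same time.

Let $N\ge2$, and let $W$ be a space of $N\times N$ complex matrices with
orthonormal basis $\{w_\beta\}$. Write $P_W$ for the orthogonal projection onto
$W$, and put
\[
\lambda(W)=\frac1N\max\Bigl\{\Bigl\|\sum_\beta w_\beta w_\beta^\dagger\Bigr\|,
\Bigl\|\sum_\beta w_\beta^\dagger w_\beta\Bigr\|\Bigr\}.
\]
This does not depend on the basis, and it is unchanged when $W$ is multiplied
on either side by a unitary. Taking traces gives $\lambda(W)\ge\dim W/N^2$. For
two such spaces let $\cos(W,W')=\|P_WP_{W'}\|$. This is the largest overlap of
unit vectors from $W$ and $W'$.

\begin{lemma}\label{lem:haar}
There is an absolute constant $C_0$ with the following property. Let
$\lambda(W),\lambda(W')\le\lambda_0$, let $\|A\|\le2$, and let $U$ be a Haar
random unitary. Then each of
\[
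\|P_W(UA)\|,\qquad\cos(WU,W'),\qquad\cos(UW,W')
\]
has expectation at most $C_0\sqrt{\lambda_0\log N}$.
\end{lemma}

\begin{proof}
Each quantity is $\|\Phi(U)\|$ for a linear map $\Phi$. In the three cases
$\Phi(U)$ is the matrix $P_W(UA)$, the operator $w\mapsto P_{W'}(wU)$ on $W$,
and the operator $w\mapsto P_{W'}(Uw)$ on $W$. Each has at most $N^2$ rows and
columns.

We use a standard comparison with Gaussian matrices \cite{MP81}. Let $G$ have
independent standard complex Gaussian entries. In the polar decomposition
$G=U|G|$, the factor $U$ is Haar distributed and independent of $|G|$. By
unitary invariance $\E|G|=bI$ for a scalar $b$. From $\E\Tr|G|^2=N^2$,
$\E\Tr|G|^4=2N^3$ and H\"older's inequality we get $b\ge\sqrt{N/2}$. Jensen's
inequality then gives
\[
\E\|\Phi(U)\|\le\sqrt{2/N}\;\E\|\Phi(G)\|.
\]
By \eqref{eq:gauss} it suffices to show that $v\le4N\lambda_0$ for $Z=\Phi(G)$.

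In the first case the coefficients $\langle w_\beta,GA\rangle$ have covariance
matrix at most $4I$. For a unit vector $x$ this gives
$\E\|Zx\|^2\le4\sum_\beta\|w_\beta x\|^2\le4N\lambda_0$, and likewise for
$Z^\dagger$. In the second case, for a unit $w\in W$ and an orthonormal basis
$\{w'_\beta\}$ of $W'$,
\[
\E\|P_{W'}(wG)\|_2^2=\sum_\beta\|w_\beta'^\dagger w\|_2^2\le N\lambda_0.
\]
The adjoint $w'\mapsto P_W(w'G^\dagger)$ obeys the same estimate. The third case
is the second with left and right exchanged.
\end{proof}

\begin{theorem}\label{thm:pack}
There is an absolute constant $C$ with the following property. Let $S\ne0$ be a
space of $N\times N$ matrices closed under adjoints. Let $\nu$ be a positive
integer with
\[
C\nu^5\lambda(S)(\log N)^6\le1,
\]
and let $T=\lceil2\log N\rceil+12$. Then there are $N\times N$ matrices
$Y_{i,s}$, for $1\le i\le\nu$ and $1\le s\le T$, such that
\[
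\sum_{s=1}^TY_{i,s}^\dagger Y_{i,s}=I,\qquad
\Tr(Y_{i,s}^\dagger EY_{j,s'})=0\quad(i\ne j,\ E\in S,\ 1\le s,s'\le T).
\]
\end{theorem}

\begin{proof}
Put $J=\nu T$ and $\xi=1/(100J)$. Since $T\le15\log N$ and
$\lambda(S)\ge N^{-2}$, a large enough $C$ ensures
\begin{equation}\label{eq:small}
J\le N,\qquad2JC_0\sqrt{2J\lambda(S)\log N}\le\xi.
\end{equation}
By induction on $i$ we construct $Y_{i,s}=2^{-s/2}Z_{i,s}$, together with
unitaries $U_{i,s}$. For index pairs $a\ne b$ we maintain
\begin{equation}\label{eq:inv}
\|Z_a-U_a\|\le8\xi,\qquad\cos(SU_a,SU_b)\le\xi.
\end{equation}
Suppose the messages before $i$ have been treated. Let $W=\sum_aSZ_a$, where
$a$ runs over their index pairs. As $S$ is closed under adjoints, the required
orthogonality holds if the new matrices lie in $W^\perp$. We drop the index $i$
from the new matrices.

\emph{Step 1: $\lambda(W)\le2J\lambda(S)$.}
Define $\Theta:\bigoplus_aS\to W$ by $\Theta((E_a))=\sum_aE_aZ_a$. If
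$\sum_a\|E_a\|_2^2=1$, then \eqref{eq:inv} gives
\[
\Bigl\|\sum_aE_aZ_a\Bigr\|_2\ge\sqrt{1-J\xi}-8\xi\sqrt J\ge0.9.
\]
Hence $0.81P_W\le\Theta\Theta^\dagger$. Let $\{E_\alpha\}$ be an orthonormal
basis of $S$ and let $x\in\mathbb C^N$ be a unit vector. Taking the trace against
the positive operator $X\mapsto Xxx^\dagger$, we find
\[
0.81\sum_\beta\|w_\beta x\|^2\le\sum_{a,\alpha}\|E_\alpha Z_ax\|^2
\le(1.08)^2JN\lambda(S).
\]
The operator $X\mapsto xx^\dagger X$ gives the same bound for
$\sum_\beta\|w_\beta^\dagger x\|^2$. This proves the claim.

\emph{Step 2: an approximate solution.}
We correct the current error with a fresh random matrix at each stage, in the
manner of Gross's golfing scheme \cite{Gro11}. Set $A_1=I$. Given a positive
matrix $A_s$ with $\|A_s-I\|\le6\xi$, choose a unitary $U_s$ such that
\begin{enumerate}
\item $\|P_W(U_sA_s)\|\le\xi$;
\item $\cos(SU_s,SU_b)\le\xi$ for every unitary $U_b$ chosen earlier;
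\item if $s=2$, then $\cos(U_2U_1^\dagger W,W)\le\xi$.
\end{enumerate}
At most $2J$ quantities are involved. For Haar random $U_s$ their sum has
expectation at most $\xi$, by Lemma~\ref{lem:haar}, Step 1 and \eqref{eq:small}.
So a suitable $U_s$ exists. Define
\[
Z_s=P_{W^\perp}(U_sA_s),\qquad D_s=A_s^2-Z_s^\dagger Z_s,\qquad
A_{s+1}=(I+2D_s)^{1/2}.
\]
Then $\|Z_s-U_s\|\le7\xi$ and $\|D_s\|\le2(1+6\xi)\xi+\xi^2\le3\xi$. Thus
$\|A_{s+1}-I\|\le6\xi$, and the process continues.

With $D_0=0$ we have $Z_s^\dagger Z_s=I+2D_{s-1}-D_s$. The weighted sum
telescopes:
\[
\sum_{s=1}^T2^{-s}Z_s^\dagger Z_s=I-\Delta,\qquad\Delta=2^{-T}(I+D_T).
\]
Since $J\le N$, we have $\|\Delta\|_2\le2^{1-T}\sqrt N\le\xi/16$.

\emph{Step 3: removing the remainder.}
For Hermitian $H$ and $s=1,2$, let $X_s=P_{W^\perp}(Z_sH)$. Replacing $Z_s$ by
$Z_s+X_s$ adds $\Gamma(H)+Q(H)$ to the weighted sum, where
\[
\Gamma(H)=\sum_{s=1}^22^{-s}(Z_s^\dagger X_s+X_s^\dagger Z_s),\qquad
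Q(H)=\sum_{s=1}^22^{-s}X_s^\dagger X_s.
\]
By condition 3) of Step 2, the sum of the projections onto $U_1^\dagger W$ and
$U_2^\dagger W$ has norm at most $1+\xi$. Therefore
$\sum_{s=1}^2\|P_{W^\perp}(U_sH)\|_2^2\ge(1-\xi)\|H\|_2^2$. It follows that
\[
\langle H,\Gamma(H)\rangle=\sum_{s=1}^22^{1-s}\|X_s\|_2^2
\ge\tfrac12\bigl(\sqrt{1-\xi}-7\sqrt2\,\xi\bigr)^2\|H\|_2^2
\ge\tfrac14\|H\|_2^2.
\]
So the real-linear map $\Gamma$ is invertible on Hermitian matrices, and its
inverse has norm at most $4$ with respect to $\|\cdot\|_2$. Also
$\|Q(H)\|_2\le\frac34(1+7\xi)^2\|H\|_2^2\le\|H\|_2^2$.

The continuous map $H\mapsto\Gamma^{-1}(\Delta-Q(H))$ sends the ball
$\|H\|_2\le\xi/2$ into itself, because $4(\xi/16+\xi^2/4)\le\xi/2$. By
Brouwer's theorem it has a fixed point, at which $\Gamma(H)+Q(H)=\Delta$. The
corrected matrices lie in $W^\perp$, and their weighted sum is exactly $I$.
Since $\|X_s\|\le\xi$, they satisfy \eqref{eq:inv}. This completes the
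induction.
\end{proof}

\subsection{Codes from Symmetric Subspaces}

The symmetric subspace of $m$ qubits has dimension $m+1$, so it is cheap to
entangle it fully with Bob. Yet a typical operator on it has spin about $2m/3$
on average, and errors of smaller weight cannot produce that spin. We combine
this fact with Theorem~\ref{thm:pack} and with teleportation, used as in
\cite{Gra21}.

\begin{theorem}\label{thm:codes}
Let $m_1,\dots,m_q$ be positive integers with each $m_j+1$ a power of two. Put
$n_0=\sum_jm_j$ and $c_0=\sum_j\log(m_j+1)$. Let $\ell_1,\dots,\ell_q$ be
independent random variables with
\[
\Pr[\ell_j=\ell]=\frac{2\ell+1}{(m_j+1)^2},\qquad\ell=0,\dots,m_j.
\]
Let $C$ be as in Theorem~\ref{thm:pack}, and let $k,d$ be positive integers with
\begin{equation}\label{eq:gv}
C\,2^{10k}c_0^6\,\Pr[\ell_1+\dots+\ell_q<d]\le1.
\end{equation}
Then there is an $((n,2^k,d;c_0+k))$ EA code with
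$n=n_0+2k+\lceil\log(2c_0+12)\rceil$.
\end{theorem}

\begin{proof}
The symmetric subspace of $m$ qubits is the irreducible representation of
$SU(2)$ of spin $m/2$. Under conjugation, the operators on it split into
orthogonal irreducible spaces $\mathcal T_0,\dots,\mathcal T_m$. The space
$\mathcal T_\ell$ has spin $\ell$ and dimension $2\ell+1$, and it is closed
under adjoints.

The operators supported on $w$ fixed qubits form the $w$th tensor power of the
sum of spins $0$ and $1$. They therefore contain no spin above $w$. Compression
to the symmetric subspace commutes with the action of $SU(2)$. Hence a Pauli
operator of weight $w$ compresses into
$\mathcal T_0\oplus\dots\oplus\mathcal T_w$.

Let $N=2^{c_0}$. Let $\iota$ be an isometry from $\mathbb C^N$ onto the tensor
product of the symmetric subspaces of $q$ blocks of sizes $m_1,\dots,m_q$. Put
\[
S=\bigoplus_{l_1+\dots+l_q<d}\mathcal T_{l_1}\otimes\dots\otimes\mathcal T_{l_q}.
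\]
Then $\iota^\dagger E\iota\in S$ for every Pauli operator $E$ of weight less
than $d$. The space $S$ is invariant under conjugation by $SU(2)^q$, which acts
irreducibly on $\mathbb C^N$. By Schur's lemma both sums in the definition of
$\lambda(S)$ are scalar. Thus
\[
\lambda(S)=\frac{\dim S}{N^2}=\Pr[\ell_1+\dots+\ell_q<d].
\]

By \eqref{eq:gv}, Theorem~\ref{thm:pack} applies with $\nu=4^k$ and
$T=2c_0+12$. Store $s$ and $i$ in additional qubits of Alice, which are subject
to errors like the others. Define maps from $\mathbb C^N$ to her $n$ qubits by
\[
V_i=\sum_{s=1}^T\iota Y_{i,s}\otimes\ket s\otimes\ket i.
\]
Then $V_i^\dagger V_j=\delta_{i,j}I$. Let $E=E_0\otimes E_1$ be a Pauli operator
of weight less than $d$, with $E_0$ acting on the first $n_0$ qubits. For
$i\ne j$,
\[
\Tr(V_i^\dagger EV_j)=\sum_{s,s'}\bra{s,i}E_1\ket{s',j}
\Tr(Y_{i,s}^\dagger\,\iota^\dagger E_0\iota\,Y_{j,s'})=0.
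\]

Let $\sigma_1,\dots,\sigma_\nu$ be the Pauli operators on $k$ qubits, and let
$\ket\Omega=N^{-1/2}\sum_{x=1}^N\ket x\ket x$. Encode a $k$-qubit state
$\ket\psi$ as
\[
\ket{\bar\psi}=2^{-k}\sum_{i=1}^\nu(V_i\otimes I)\ket\Omega\otimes\sigma_i\ket\psi.
\]
Bob holds the second half of $\ket\Omega$ and the last $k$ qubits. For
$\wt(E)<d$ the cross terms vanish, and so
\[
\bra{\bar\phi}E\otimes I\ket{\bar\psi}
=\frac{\langle\phi|\psi\rangle}{\nu N}\sum_i\Tr(V_i^\dagger EV_i).
\]
The case $E=I$ shows that the encoding is an isometry, and the general case is
condition 2) in the definition of an EA code. Finally,
\[
\Tr_A\ket{\bar\psi}\bra{\bar\psi}
=\frac IN\otimes\frac1\nu\sum_i\sigma_i\ket\psi\bra\psi\sigma_i
=\frac I{2^{c_0+k}},
\]
which is condition 1).
\end{proof}

\begin{corollary}\label{cor:gap}
(a) If $0<\rho\le1$ and $0<\delta<2/3+\rho/12$, then $R(\delta,\rho)>0$.

(b) Fix $0<\delta<2/3$ and $k\ge1$. For infinitely many $n$ there is an
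$((n,2^k,d;c))$ EA code with $d\ge\delta n$ and $c=O(\log n\log\log n)$.
\end{corollary}

\begin{proof}
For a block of size $m$,
\[
\E\,\ell_j=\sum_{\ell=0}^m\frac{\ell(2\ell+1)}{(m+1)^2}=\frac{m(4m+5)}{6(m+1)}.
\]
This exceeds $2m/3$, and it equals $3/4$ when $m=1$.

(a) Choose $0<\rho'<\rho$ and $\delta'>\delta$ such that
$g=2/3+\rho'/12-\delta'$ is positive. Fix $m=2^r-1$ with $\rho'+r/m<\rho$. For
large $n_0$, take $\lfloor(1-\rho')n_0/m\rfloor$ blocks of size $m$, and put the
remaining qubits in blocks of size one. Then $c_0\le(\rho'+r/m)n_0+m$, and
$\E\sum_j\ell_j\ge(2/3+\rho'/12)n_0$.

Let $d=\lceil\delta'n_0\rceil$. Since $\sum_jm_j^2\le mn_0$, Hoeffding's
inequality \cite[Theorem 2]{Hoe63} gives
\[
\Pr\Bigl[\sum_j\ell_j<d\Bigr]\le e^{-2g^2n_0/m}.
\]
So \eqref{eq:gv} holds with $k=\lfloor\varepsilon n_0\rfloor$ when
$\varepsilon>0$ is small and $n_0$ is large. The length is
$n=(1+2\varepsilon+o(1))n_0$. After decreasing $\varepsilon$ if necessary, we
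have $d\ge\delta n$ and $c_0+k\le\rho n$. The rate tends to
$\varepsilon/(1+2\varepsilon)>0$.

(b) Choose $\delta<\delta'<2/3$ and put $g=2/3-\delta'$. Take
$q=\lceil4g^{-2}\ln r\rceil$ blocks of size $2^r-1$, and let
$d=\lceil\delta'n_0\rceil$. Then $c_0=rq$. By Hoeffding's inequality the
probability in \eqref{eq:gv} is at most $e^{-2g^2q}\le r^{-8}$, so \eqref{eq:gv}
holds for large $r$. Here $n=(1+o(1))n_0$ and $c=rq+k=O(\log n\log\log n)$.
\end{proof}

By Lemma~\ref{lem:stab}, the long codes of part (a) cannot be stabilizer codes
when $\delta>1/2+\rho/4$.

\begin{example}
At $\rho=0.1$, stabilizer codes of positive rate have $\delta\le0.525$.
Nonadditive codes of positive rate exist for every $\delta<0.675$.
\end{example}

\begin{example}
Consider two logical qubits with $d\ge0.6n$. By Lemma~\ref{lem:stab} with $i=2$,
a stabilizer code needs $c\ge n/4-2$. By Corollary~\ref{cor:gap}(b), a
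nonadditive code needs only $O(\log n\log\log n)$ entangled pairs for infinitely
many $n$.
\end{example}

\section{Discussion}\label{sec:disc}

We have added a constraint to the linear program for general EA codes and
derived bounds that depend on the entanglement rate at every relative distance
below $3/4$. We do not know the best coefficient in \eqref{eq:lp1}. The value
$\kappa=1$ would give \eqref{eq:old}, and Corollary~\ref{cor:gap} shows that
\eqref{eq:old} is false for $0.32\le\delta\le2/3$ and
$0<\rho\le1-L_1(\delta)$. Our asymptotic bounds use Theorem~\ref{thm:main} only
with $\theta=0$, and using both terms of \eqref{eq:cond} may give more.

For $0<\rho<1$, the supremum of the relative distances that admit positive rate
lies between $2/3+\rho/12$ and $3/4$. We have not determined it.

The codes of Sec.~\ref{sec:gap} come from a probabilistic argument and a fixed
point theorem, and the rates that we prove for them are small. It would be
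interesting to find explicit examples, and to replace $\nu^5$ by $\nu$ in
Theorem~\ref{thm:pack}.

\end{document}
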